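\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Accept}{\textsc{Accept}}
\newcommand{\Reject}{\textsc{Reject}}
\newcommand{\Wait}{\textsc{Wait}}

\title{A Short Proof of Optimal Parallelism\\ for the Distributed Metropolis Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single-site Metropolis chain changes one of its $n$ variables at a time. Feng, Hayes and Yin proved that, under a Lipschitz condition on the acceptance probabilities, an asynchronous network can nevertheless simulate $N$ steps of it exactly in $O(N/n+\log n)$ time, using messages of logarithmic size. We give a short, self-contained proof of their theorem at full strength.

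The idea is to \emph{count the pending updates}. The probability that an update is still unresolved after round $r+1$ is at most $O(1/n)$ times the expected number of earlier updates unresolved after round $r$. A binomial identity solves this recurrence. The argument needs no dependency chains, enumeration of paths, conditioning on message delays, or auxiliary optimization problem.
\end{abstract}

\section{Introduction}

The Metropolis chain is a standard way to draw samples from a graphical model. Let $G=(V,E)$ be a graph with $n\ge 2$ nodes and maximum degree $\Delta$, and let $N_v$ be the set of neighbors of $v$. Every node $v$ has a \emph{proposal distribution} $\nu_v$ on $[q]$. For all $c,c'\in[q]$ it also has a \emph{filter} $f^v_{c,c'}:[q]^{N_v}\to[0,1]$, which gives the probability of allowing a move from $c$ to $c'$. These data define the chain $(X_k)_{k\ge0}$ of Algorithm~\ref{alg:chain}.

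\begin{algorithm}[h]
\KwIn{a configuration $X_0\in[q]^V$}
\For{$k=1,2,\ldots$}{
  draw a fresh triple $(v_k,c_k,\beta_k)$, with $v_k$ uniform in $V$, $c_k\sim\nu_{v_k}$, and an independent $\beta_k$ uniform in $[0,1)$\;
  put $v=v_k$, $c=X_{k-1}(v)$ and $X_k\gets X_{k-1}$\;
  \lIf{$\beta_k<f^v_{c,c_k}(X_{k-1}(N_v))$}{$X_k(v)\gets c_k$}
}
\caption{the sequential Metropolis chain}\label{alg:chain}
\end{algorithm}

We call the $k$-th iteration \emph{update $k$}. Its \emph{outcome} is whether the proposal $c_k$ is accepted or rejected.

Suppose now that each node is a processor. One would like to perform $nT$ updates in about $T$ time units. A simulation in which every update waits for the earlier updates around it, as in~\cite{Lub87}, is exact but can lose a factor of $\Delta$. The samplers of~\cite{FSY17,FG18} avoid this loss by running a different chain. Feng, Hayes and Yin~\cite{FHY21} avoided it for the Metropolis chain itself, by resolving an update as soon as partial knowledge of the neighbors forces its outcome. Their analysis traces a slow execution back along a chain of messages, each triggering the next. It bounds the conditional probability of each link through an optimization problem over product sets, and then sums over all possible chains.

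The closest later work is by Liu and Yin~\cite{LY22,LY25}. They parallelize general single-site dynamics under a weaker hypothesis of Dobrushin type, using a fixed-point iteration and a universal coupling. Their distributed result, as stated in~\cite[Theorem~1.3]{LY22}, does not contain that of~\cite{FHY21}: it is a Monte Carlo algorithm with a small probability of error, for $T\le\mathrm{poly}(n)$, and its messages have $O(\log n\cdot\log q)$ bits. Further parallel simulations have been developed for Ising models~\cite{CLYZ25} and for matchings~\cite{MY26}.

\subsection{Our results}

We reprove the results of~\cite{FHY21} by an elementary count. The statements below and the rule for resolving updates are due to Feng, Hayes and Yin. The contribution of this paper is the analysis.

\begin{condition}[\cite{FHY21}]\label{cond}
For $g:[q]^{N_v}\to\mathbb{R}$, $u\in N_v$ and $a,b\in[q]$, let $\delta_{u,a,b}\,g$ be the largest absolute change in $g$ caused by switching coordinate $u$ from $a$ to $b$, over all settings of the other coordinates. The condition holds with constant $C>0$ if
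\[
\E_{c'\sim\nu_v}\left[\delta_{u,a,b}\,f^v_{c,c'}\right]\le\frac{C}{\Delta}
\qquad\text{for all } v\in V,\ u\in N_v,\ a,b,c\in[q].
\]
\end{condition}

Throughout, ``with high probability'' means with probability $1-O(n^{-\kappa})$, where $\kappa\ge1$ is any constant fixed in advance.

\begin{theorem}[main theorem; {\cite[Theorem~1.2]{FHY21}}]\label{thm:main}
Under Condition~\ref{cond}, a fully-asynchronous distributed algorithm on $G$ achieves the following for every $T\ge0$ and every $X_0\in[q]^V$.
\begin{itemize}
\item The input of node $v$ consists of $T$, $X_0(v)$, $\nu_v$ and the filters $(f^v_{c,c'})_{c,c'\in[q]}$.
\item With probability $1$, every node $v$ halts and outputs $X_N(v)$. The random index $N$ is independent of the chain, and $N\ge nT$ with high probability.
\item The running time is $O(T+\log n)$ time units with high probability, with a hidden factor linear in $1+C$. Every message has $O(\log n+\log\lceil T\rceil+\log q)$ bits.\footnote{The term $\log\lceil T\rceil$ is read as $0$ when $T=0$.}
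\end{itemize}
\end{theorem}

\begin{remark}[\textbf{the number of steps}]
The guarantee on $N$ is the one proved in~\cite{FHY21}, where $N$ is also a Poisson variable that is at least $nT$ with high probability. On general graphs it cannot be made to hold with probability $1$. Indeed, let $G$ be disconnected and $X_0\equiv1$, and let every update propose and accept the value $2$. Each component $K$ must output all ones with probability $\E[(1-|K|/n)^N]>0$. Under a synchronous scheduler the components act independently, so $\Pr[N=0]=\Pr[X_N\equiv1]>0$.
\end{remark}

The applications in~\cite{FHY21} follow by checking the condition.
\begin{itemize}
\item \textbf{Proper $q$-coloring:} Proposals are uniform, and $c'$ is accepted when no neighbor has color $c'$. Then $\delta_{u,a,b}f^v_{c,c'}=0$ unless $c'\in\{a,b\}$. So $C=2/\alpha$ works whenever $q\ge\alpha\Delta$, which gives~\cite[Theorem~1.1]{FHY21}.
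\item \textbf{Hardcore model:} At fugacity $\lambda$, the filter reads the neighbors only when occupation is proposed. This has probability $\lambda/(1+\lambda)$, so $C=\lambda\Delta$ works.
\item \textbf{Ising model:} At coupling $J$, a flip is proposed with probability $1/2$, and one neighbor changes its acceptance probability by at most $4|J|$. So $C=2|J|\Delta$ works.
\end{itemize}

\section{Model of Communication}

We work in the message-passing model of~\cite{FHY21}. The nodes start at time $0$, know $n$, have private randomness, and compute for free. Each edge carries a reliable first-in-first-out channel in each direction. An adversarial scheduler chooses the delays, and we allow it to see all inputs and all random choices.

A message arrives at most one \emph{time unit} after it has been sent and its predecessor on the channel has arrived. Thus a burst of $m$ messages may take $m$ time units, and nothing is gained by cutting a long message into short ones. Our bounds hold in particular when every message arrives within one time unit of being sent.

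\section{Technique Overview: \emph{Count the Pending Updates}}

The nodes first tell their neighbors all their proposals, so that only the outcomes remain unknown. They then proceed in rounds. In each round, every node tries to resolve its first pending update.

Fix an update $k$, and suppose that $D$ earlier updates are pending in the whole network. Each of them can hold up update $k$ in two ways. It may be at the node $v_k$ itself, which has probability $1/n$. Or it may be at a neighbor of $v_k$, which has probability at most $\Delta/n$. In that case it adds one candidate for the value of the neighbor, and so contributes at most $C/\Delta$ to the expected uncertainty in the filter. Altogether, update $k$ is held up with probability at most $(1+C)D/n$. This bound is linear in $D$ and does not depend on where the pending updates are. We can therefore take expectations and iterate over the rounds, without asking which message resolved which update.

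The ingredients have precedents. Keeping sets of candidate values and bounding the expected number of undetermined sites is the method of bounding chains~\cite{HN99,Hub04}. Interpolating by single changes is familiar from path coupling~\cite{BD97}. Following the error from one round to the next is the usual way to analyze a fixed-point iteration, such as that of~\cite{LY22}.

\section{Distributed Simulation in Rounds}\label{sec:alg}

The algorithm is that of~\cite{FHY21}, with its second phase divided into rounds in the manner of Awerbuch's synchronizer~\cite{Awe85}. It has two parameters, a horizon $S>0$ and a precision $B\in\mathbb{N}$.

Each node $v$ runs a rate-$1$ Poisson clock. To each ring it attaches, independently, a proposal drawn from $\nu_v$ and a uniform number in $[0,1)$. Number the rings of all nodes chronologically, and write $(v_k,c_k,\beta_k)$ for the node, proposal and number of the $k$-th ring. The merged clocks form a rate-$n$ Poisson clock whose rings are assigned to independent uniform nodes. Hence these triples are distributed as in Algorithm~\ref{alg:chain} and are independent of the ring times. We use them to define the chain $(X_k)_{k\ge0}$.

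The nodes generate only the rings before time $S$. The number $N$ of these rings is independent of the chain and is Poisson with mean $nS$. In particular,
\begin{equation}\label{eq:poisson}
\E\binom{N}{\ell}=\frac{(nS)^\ell}{\ell!}\quad(\ell\ge0),
\qquad\qquad \E\,2^{-N}=\e^{-nS/2}.
\end{equation}

\paragraph{Phase I.}
Node $v$ sends each neighbor the value $X_0(v)$, then one message per update, then an end mark. The message for an update with ring time $t$ contains its proposal and the first $B$ binary digits of $t/S$. It may happen that updates at the two ends of an edge agree in all the digits exchanged. Both ends see such a \emph{tie}. They then exchange the next $B$ digits for all their updates, again one message per update, and repeat until no tie remains. A node enters Phase~II when all its edges are finished. It now knows which updates of its neighbors precede each of its own, and this is all it needs to know about the numbering.

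\paragraph{Phase II.}
Each node resolves its updates in order, at most one per round. An update is \emph{pending} until it is resolved, so all $N$ updates are pending after round $0$. A node is \emph{active} in round $r$ if it has a pending update after round $r-1$.

\begin{definition}[\textbf{candidate list}]\label{def:list}
Fix a node $u$, an update $k$ and a round $r\ge0$, and consider the updates $j<k$ at $u$. Those resolved by the end of round $r$ form an initial segment. Let $a_0$ be the last proposal accepted in this segment, or $X_0(u)$ if there is none. Let $a_1,\ldots,a_d$ be the proposals of the remaining $d\ge0$ updates. The \emph{candidate list} is $L_u(k,r)=(a_0,a_1,\ldots,a_d)$.
\end{definition}

Algorithm~\ref{alg:phase2} describes the phase. Messages that arrive early are queued until their round. A node knows how many updates each neighbor has, so the messages of earlier rounds tell it the candidate lists and which neighbors are active.

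\begin{algorithm}[h]
\For{$r=1,2,\ldots$, as long as $v$ is active in round $r$}{
  let $k$ be the first pending update at $v$, and $c$ the value of $v$ after its resolved updates\;
  let $f^-$ and $f^+$ be the minimum and maximum of $f^v_{c,c_k}(\tau)$ over all $\tau$ such that $\tau_u$ appears in $L_u(k,r-1)$ for every $u\in N_v$\;
  \uIf{$\beta_k<f^-$}{resolve $k$ as accepted and send \Accept{} to the active neighbors\;}
  \uElseIf{$\beta_k\ge f^+$}{resolve $k$ as rejected and send \Reject{} to the active neighbors\;}
  \Else{send \Wait{} to the active neighbors\;}
  wait for the round-$r$ message of every neighbor active in round $r$\;
}
\Return{the last proposal accepted at $v$, or $X_0(v)$ if there is none}\;
\caption{Phase II at node $v$}\label{alg:phase2}
\end{algorithm}

\paragraph{Example: proper coloring.}
Here node $v$ accepts a color that appears in no neighbor's list, and rejects a color that fills an entire list. It waits only if the color appears in a list with $d\ge1$. Such a list contains at most $d+1\le2d$ of the $q$ colors.

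\section{Analysis of the Algorithm}

We prove the following explicit form of the main theorem.

\begin{theorem}[main theorem, explicit form]\label{thm:explicit}
Assume Condition~\ref{cond}. Given $S>0$ and $\varepsilon\in(0,1)$, set
\[
B=\left\lceil\log_2\left(n^2\lceil S\rceil^2/\varepsilon\right)\right\rceil,
\qquad
\ell=\left\lceil 2\e(1+C)S+\log_2(n/\varepsilon)\right\rceil .
\]
Under any scheduler, the algorithm of Section~\ref{sec:alg} has these properties.
\begin{enumerate}
\item (correctness) With probability $1$ it halts and outputs $X_N$.
\item (time) With probability at least $1-2\varepsilon$ it halts within $2\ell$ time units.
\item (messages) Every message has at most $B+\log_2q+O(1)$ bits.
\end{enumerate}
\end{theorem}

To deduce Theorem~\ref{thm:main}, take $\varepsilon=n^{-\kappa}$ and $S=2T+2\kappa$. Then $\ell=O((1+C)(T+1)+\log n)$ and $B=O(\log n+\log\lceil T\rceil)$. Markov's inequality and~\eqref{eq:poisson} give
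\[
\Pr[N<nT]\le2^{nT}\,\E\,2^{-N}=(2/\e)^{nT}\e^{-\kappa n}\le n^{-\kappa}.
\]
Every Metropolis chain satisfies Condition~\ref{cond} with $C=\Delta$. So Theorem~\ref{thm:explicit} also gives the unconditional time bound $O(\Delta S+\log n)$ of~\cite[Theorem~5.1]{FHY21}.

Item 3 holds by construction. We turn to the other two.

\subsection{Proof of correctness}\label{sec:correct}

With probability $1$ the ring times before $S$ are finite in number and distinct, so Phase~I ends. In round $r$, a node waits only for neighbors that are active in that round, and each of them sends before it waits. By induction on $r$, every active node completes round $r$, and what it does there is determined by the inputs and the random choices. The scheduler affects only when it does so.

Suppose that all outcomes announced before round $r$ agree with Algorithm~\ref{alg:chain}, and let $v$ examine update $k$ in round $r$. Then $c=X_{k-1}(v)$. For each neighbor $u$, the value $X_{k-1}(u)$ appears in $L_u(k,r-1)$: it equals $a_0$ unless the chain accepts one of $a_1,\ldots,a_d$. Hence
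\[
f^-\le f^v_{c,c_k}(X_{k-1}(N_v))\le f^+,
\]
and any outcome announced in round $r$ agrees with Algorithm~\ref{alg:chain} too.

In each round, the earliest pending update of the whole network has only one-entry lists. For it $f^-=f^+$, so it is resolved. The algorithm therefore halts after at most $N$ rounds, with output $X_N$. \qed

\subsection{Analysis of running time}

Let $R$ be the least $r\ge0$ such that no update is pending after round $r$. As just shown, $R$ does not depend on the scheduler. The next lemma is proved in Section~\ref{sec:count}.

\begin{lemma}\label{lem:rounds}
Under Condition~\ref{cond}, for every integer $\ell\ge1$,
\[
\Pr[R\ge\ell]\le n\,\frac{((1+C)S)^\ell}{\ell!}.
\]
\end{lemma}

Take $\ell$ and $B$ as in Theorem~\ref{thm:explicit}. Since $\ell!\ge(\ell/\e)^\ell$, the lemma gives $\Pr[R\ge\ell]\le n2^{-\ell}\le\varepsilon$. Given $N$, the ring times are distributed as $N$ independent uniform points of $[0,S)$. So by~\eqref{eq:poisson}, a tie occurs in Phase~I with probability at most $2^{-B}\,\E\binom N2\le\varepsilon$.

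Suppose that $R\le\ell-1$ and that there is no tie. A node resolves at most one update per round, so it has at most $R$ updates. Thus each channel carries at most $R+2$ messages in Phase~I, and they all arrive by time $R+2$. Once all messages preceding round $r$ have arrived, all round-$r$ messages have been sent, and they arrive within one more time unit. So every node halts by time $2R+2\le2\ell$. This proves item~2. \qed

\section{The Pending Updates}\label{sec:count}

Condition~\ref{cond} is used only through the following bound on the probability of sending \Wait.

\begin{lemma}\label{lem:gap}
Assume Condition~\ref{cond}. Fix a node $v$, a value $c$, and a list $(a^u_0,\ldots,a^u_{d_u})$ of values for each $u\in N_v$. Draw $c'\sim\nu_v$ and an independent uniform $\beta\in[0,1)$. Let $f^-$ and $f^+$ be the minimum and maximum of $f^v_{c,c'}$ over the product of the lists. Then
\[
\Pr[f^-\le\beta<f^+]\le\frac{C}{\Delta}\sum_{u\in N_v}d_u .
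\]
\end{lemma}

\begin{proof}
For a given $c'$, walk from a minimizer to a maximizer one coordinate at a time, sliding each coordinate along its list one position at a time. Each pair of consecutive positions in a list is crossed at most once. Since $\delta_{u,a,b}=\delta_{u,b,a}$, this gives
\[
f^+-f^-\le\sum_{u\in N_v}\sum_{i=1}^{d_u}\delta_{u,\,a^u_{i-1},\,a^u_i}\,f^v_{c,c'} .
\]
The lists do not depend on $c'$, so each term on the right has expectation at most $C/\Delta$. The probability in the statement equals $\E[f^+-f^-]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounds}}

Condition on $N$. The triples $(v_k,c_k,\beta_k)$ remain independent and distributed as in Algorithm~\ref{alg:chain}. For $k\le N$, let $p_r(k)$ be the probability that update $k$ is pending after round $r$. We claim that
\begin{equation}\label{eq:rec}
p_{r+1}(k)\le\frac{1+C}{n}\sum_{j<k}p_r(j).
\end{equation}

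Whether Algorithm~\ref{alg:phase2} examines a pending update $j$ in a given round, and with what result, depends only on the first $j$ triples and on when and how the updates before $j$ were resolved. By induction on $j$, the outcome of $j$ and the round in which it is resolved are functions of the first $j$ triples.

Now fix the first $k-1$ triples. By the previous paragraph, this fixes the list $L_u(k,r)$ of every node $u$. It also fixes the number $d_u$ of updates $j<k$ at $u$ that are pending after round $r$. The $k$-th triple is still fresh. Given also that $v_k=v$, update $k$ is pending after round $r+1$ with probability at most
\begin{equation}\label{eq:local}
d_v+\frac{C}{\Delta}\sum_{u\in N_v}d_u .
\end{equation}
This is trivial if $d_v\ge1$. If $d_v=0$, then $k$ can be pending after round $r+1$ only if $v$ examines it in that round and finds $f^-\le\beta_k<f^+$. The value $c=X_{k-1}(v)$ and the lists $L_u(k,r)$ used in that test are already fixed, so Lemma~\ref{lem:gap} gives~\eqref{eq:local}.

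Every node has at most $\Delta$ neighbors. So the average of~\eqref{eq:local} over a uniform $v$ is at most $\frac{1+C}{n}\sum_{u\in V}d_u$. The last sum counts the updates $j<k$ that are pending after round $r$, and its expectation is $\sum_{j<k}p_r(j)$. This proves~\eqref{eq:rec}.

We have $p_0(k)=1$ and $\sum_{j=1}^{m}\binom{j-1}{r}=\binom{m}{r+1}$. Induction on $r$ therefore turns~\eqref{eq:rec} into
\[
p_r(k)\le\left(\frac{1+C}{n}\right)^{r}\binom{k-1}{r}.
\]
If $R\ge\ell$, then some update is pending after round $\ell-1$. By the same identity,
\[
\Pr[R\ge\ell\mid N]\le\sum_{k=1}^Np_{\ell-1}(k)\le\left(\frac{1+C}{n}\right)^{\ell-1}\binom{N}{\ell}.
\]
Taking the expectation over $N$ with~\eqref{eq:poisson} yields
\[
\Pr[R\ge\ell]\le\frac{n}{1+C}\cdot\frac{((1+C)S)^\ell}{\ell!}.
\]
This proves Lemma~\ref{lem:rounds}, and with it Theorems~\ref{thm:explicit} and~\ref{thm:main}. \qed

\begin{remark}[\textbf{the event-driven algorithm}]
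The original algorithm of~\cite{FHY21} has no rounds and repeats the same test after every incoming message. The time bound applies to it as well. Knowing more outcomes only removes candidates, so a test that succeeds in Algorithm~\ref{alg:phase2} also succeeds with more information. By induction on $r$, each outcome found here in round $r$ is found there, and reaches the neighbors, within $r$ time units of the end of Phase~I.
\end{remark}

\end{document}
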